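\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\trans{^{\sf T}}
\def\BB{\mathbf{B}}
\def\BBhat{\widehat{\mathbf{B}}}
\def\XX{\mathbf{X}}
\def\YY{\mathbf{Y}}
\def\E{\mathbf{E}}
\def\PP{\mathbf{P}}
\def\R{\mathbb{R}}
\def\betahat{\widehat{\beta}}

\title{\bf Computational Limits of Transfer Learning with Partial Source Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning with source mixing approximates a target regression vector by a convex combination of $L$ source vectors, and can estimate it from $n$ target observations at the rate $L/n$. Xiong, Guo and Cai introduced the GART estimator for this purpose. They left open whether its gain can be kept when the mixture fails on $s$ unknown coordinates out of $p$. We show that the obstacle is computational. The minimax rate is $\{L+s\log(ep/s)\}/n$. For random-effects sources, polynomial-time estimation has an all-or-nothing transition at $sL=p^{3/2}$. Below the transition, we construct an efficient estimator with the minimax rate. Above it, under the planted sparse vector conjecture, no efficient estimator improves on the target-only error $p/n$, even in the leading constant. For arbitrary sources, we obtain the rate $sL/n$ up to logarithms. Under a labeled version of the conjecture, we find a regime in which the optimal efficient rate is the one given by $\ell_1$ similarity alone. Hardness of learning parity with noise yields a gap with only $p^{o(1)}$ sources. All lower bounds hold with isotropic Gaussian covariates and exactly known sources.
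\end{abstract}

\noindent{\it Keywords:} Multi-Source Data; Partial Mixing; Minimax Rate; Computational Lower Bound; Planted Sparse Vector

\section{Introduction}
Transfer learning uses large data sets from related populations to improve a model for a target population with few labels. Its benefit depends on how the populations are related. In high-dimensional linear regression, a common assumption is that individual source vectors differ from the target by a vector with small $\ell_1$ norm (Li et al., 2022) or with few nonzero entries (Bastani, 2021; Huang et al., 2025).

Xiong et al.\ (2023) proposed source mixing as a weaker requirement: the target need only be near the convex hull of the sources. Their Guided Adversarial Robust Transfer (GART) estimator, with a small tolerance parameter, satisfies
\begin{equation}
\|\betahat_{\rm GART}-\beta^*\|_2^2\lesssim \frac Ln+\min\Big\{\frac{k\log p}{n},\ \alpha+\|(\BB-\BBhat)\gamma^*\|_2^2\Big\}.
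\label{eq:gart}
\end{equation}
Here $k$ is the sparsity of the target $\beta^*$, the columns of $\BB$ are the source vectors, $\BBhat$ estimates $\BB$, and $\alpha$ is the squared distance from $\beta^*$ to the best mixture $\BB\gamma^*$.

A few mismatched coordinates can make $\alpha$ large, and then \eqref{eq:gart} gives only the target-only rate. Xiong et al.\ therefore raise the problem of \emph{partial mixing}, in which the mixture is accurate outside a small unknown set of coordinates. They suggest selecting the mixable coordinates before fitting. This paper studies how much such an extension can achieve.

\subsection{Our results and contributions}
Suppose that the mixture fails on $s$ coordinates. With unlimited computation, the costs of mixing and of mismatch add, and the minimax rate is $\{L+s\log(ep/s)\}/n$. Each cost alone is attained by a convex program. We show that their sum cannot always be attained in polynomial time.

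First, we locate the boundary for random-effects sources (Theorem \ref{thm:threshold}). Up to arbitrarily small powers of $p$ in the conditions, the best polynomial-time error is
\[
\text{of order }\ \frac{L+s\log p}{n}\ \text{ if } sL<p^{3/2},\qquad\qquad \{1+o(1)\}\frac pn\ \text{ if } sL>p^{3/2}.
\]
Above the boundary, every efficient method must therefore fall back to the target-only error, as GART does. The minimax error there can be smaller by a factor of nearly $p^{1/4}$.

Second, for arbitrary sources we give an efficient estimator with rate $sL/n$ up to logarithms (Theorem \ref{thm:upper}). It needs no incoherence or eigenvalue condition on the sources.

Third, suppose that the mismatch also has $\ell_1$ norm at most $h$. In a polynomial range of parameters, we show that the best efficient rate is $h\sqrt{\log p/n}$ up to constants (Theorem \ref{thm:l1}). In this range, $\ell_0$ similarity improves the minimax rate by a polynomial factor and does not improve the efficient rate at all.

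Finally, for arbitrary sources, a gap larger than every power of $\log p$ already occurs with $L=p^{o(1)}$ (Theorem \ref{thm:lpn}).

The upper bounds are unconditional. Each computational lower bound rests on one of three hardness assumptions, stated in Section \ref{sec:assumptions}. Two are taken from the literature. The one behind Theorem \ref{thm:l1} is new, and we prove a low-degree lower bound in its support.

\subsection{Notations}
The letters $c$ and $C$ stand for positive constants whose values may change. We write $a\lesssim b$ if $a\le Cb$, $a\asymp b$ if $a\lesssim b\lesssim a$, and $a\ll b$ if $a/b\to0$. The probability simplex in $\R^L$ is $\Delta_L$. The vector $x_S$ agrees with $x$ on $S$ and is zero elsewhere. All parameters may depend on $n\to\infty$, with $\log k\asymp\log p\asymp\log n$ and $1\le s,L\le k\le p$. ``With high probability'' means with probability tending to one. Throughout, $\kappa\in(0,1/2)$ is an arbitrary fixed number, on which constants may depend.

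\section{Partial source mixing: model definition and benchmark}
We observe $n$ independent target observations, collected as
\begin{equation}
\YY=\XX\beta^*+\epsilon,\qquad \epsilon\sim N(0,I_n).
\label{eq:model}
\end{equation}
The rows of $\XX$ are $N(0,\Sigma)$ and independent of $\epsilon$. The eigenvalues of $\Sigma$ lie between two positive constants. The source vectors form the matrix $\BB=[b^{(1)},\dots,b^{(L)}]\in\R^{p\times L}$.

Except in Theorem \ref{thm:upper}, the estimator is given $\BB$ itself. Since source samples can be simulated from $\BB$, our lower bounds also apply to source samples of any polynomial size.

\subsection{Partial-mixing classes}
Partial mixing means that
\begin{equation}
\beta^*=\BB\gamma+\delta\quad\text{with}\quad\gamma\in\Delta_L,\quad\|\delta\|_0\le s .
\label{eq:partial}
\end{equation}
We consider two classes.

\emph{Arbitrary sources.} The class $\Theta(k,L,s,h,R)$ contains the pairs $(\BB,\beta^*)$ that satisfy \eqref{eq:partial} and
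\[
\|\delta\|_1\le h,\qquad \|\beta^*\|_0\le k,\qquad \max_l\|b^{(l)}\|_0\le k,\qquad \max_l\|b^{(l)}\|_2\le R .
\]
We allow $h=\infty$.

\emph{Random-effects sources.} The class $\mathcal P(L,s)$ contains the following laws of $(\BB,\beta^*)$. A matrix $\BB^\circ\in\R^{p\times L}$ has independent $N(0,\Omega)$ rows, for an unknown $\Omega\succeq0$. A weight $\gamma\in\Delta_L$ and a set $S$ with $|S|\le s$ are chosen, possibly depending on $\BB^\circ$. Outside the rows in $S$, we have $\BB=\BB^\circ$ and $\beta^*=\BB\gamma$. On those rows, $\BB$ and $\beta^*$ are arbitrary. For this class we put $k=p$. In a genetic study, $\Omega$ would be the covariance of effect sizes across ancestries, and $S$ would contain the variants with atypical effects.

An estimator \emph{attains} the rate $r$ over a class if, for $\Sigma=I$, the probability of $\|\betahat-\beta^*\|_2^2\le r$ tends to one uniformly over the class. Up to constants, all our upper bounds hold for unknown $\Sigma$ as well.

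An algorithm is \emph{efficient} if it runs in polynomial time. It may be randomized, may know the parameters of the class, and may output any vector. As is customary, we ignore rounding in arithmetic, sampling and convex programming.

\subsection{Minimax rate}
The benchmark without computational constraints follows from standard arguments. Define
\[
r^*=\frac{L+s\log(ep/s)}{n}.
\]
\begin{Proposition}\label{prop:minimax}
Suppose that $L,s\to\infty$, $L+s\ll p$ and $r^*\to0$. Least squares over $\{\BB g+\delta:g\in\R^L,\ \|\delta\|_0\le s\}$ attains $Cr^*$ over both classes. No estimator attains $cr^*$ over $\mathcal P(L,s)$. The same lower bound holds over $\Theta(k,L,s,h,R)$ if $nR^2\ge L^3$ and $nh^2\ge s^2\log(ep/s)$.
\end{Proposition}

\section{Estimation of the partial-mixing model}
The estimator in Proposition \ref{prop:minimax} searches over all supports of $\delta$. Section \ref{sec:program} replaces the search by a convex program that depends on a screening set. Section \ref{sec:screen} constructs this set.

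\subsection{Construction of $\betahat_T$}\label{sec:program}
Let $\BBhat$ be an estimate of $\BB$, with rows $\widehat b_1\trans,\dots,\widehat b_p\trans$. For $T\subset\{1,\dots,p\}$, define $\betahat_T=\BBhat\widehat\gamma+\widehat\delta$, where
\begin{equation}
(\widehat\gamma,\widehat\delta)\in\argmin_{\gamma\in\Delta_L,\ \delta\in\R^p}\ \frac1n\|\YY-\XX(\BBhat\gamma+\delta)\|_2^2+2\lambda\|\delta_{T^c}\|_1 .
\label{eq:estimator}
\end{equation}
Here $\lambda=C_0\sqrt{\log p/n}$ for a large constant $C_0$. The coordinates in $T$ are not penalized, so they are learned from the target data alone.

\subsection{Different choices of the screening set $T$}\label{sec:screen}
The penalty can confuse $\delta$ with a combination of sources that is itself nearly sparse. The set $T$ is meant to remove the coordinates on which such combinations concentrate. Besides $T=\emptyset$, we use two choices. Neither involves the target data.

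\emph{Leverage screening.} Let $\Gamma_T=n^{-1}I_L+\sum_{j\notin T}\widehat b_j\widehat b_j\trans$, and start from $T=\emptyset$. While some $j\notin T$ has $\widehat b_j\trans\Gamma_T^{-1}\widehat b_j>1/(16s)$, add one such $j$ to $T$.

\emph{Covariance screening.} Put $\BBhat=\BB+(np)^{-1/2}\mathbf G$, where $\mathbf G$ has independent standard Gaussian entries. This perturbation allows $\Omega$ to be singular. Apply the robust covariance estimator of Diakonikolas et al.\ (2024) to the rows of $\BBhat$, and call the result $\widehat\Omega$. By semidefinite programming, find $\nu\in[0,1]^p$ such that
\begin{equation}
\sum_{j=1}^p(1-\nu_j)\le s,\qquad \sum_{j=1}^p\nu_j\widehat b_j\widehat b_j\trans\preceq2p\,\widehat\Omega .
\label{eq:sdp}
\end{equation}
Set $T=\{j:\nu_j<1/2\}$, or $T=\emptyset$ if \eqref{eq:sdp} is infeasible.

\section{Theoretical analysis}
\subsection{Hardness assumptions}\label{sec:assumptions}
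We call a sequence of testing problems \emph{hard} if no efficient test has both error probabilities tending to zero.

The first two assumptions concern a hidden direction. Let $(\xi_j,w_j)$, $1\le j\le M$, be independent and identically distributed pairs. Independently, let $u$ be uniform on the unit sphere of $\R^d$, and let $g_1,\dots,g_M$ be independent $N(0,I_d)$ vectors. We observe the labels $w_j$ and a matrix $A\in\R^{M\times d}$ with rows $a_j\trans$, and test
\begin{equation}
H_0:\ a_j=g_j\qquad\text{against}\qquad H_1:\ a_j=\xi_ju+(I-uu\trans)g_j .
\label{eq:test}
\end{equation}
Under $H_1$ we have $Au=\xi$. We consider $M\to\infty$ and a sparsity level $\rho\to0$, with
\begin{equation}
d\le M\quad\text{and}\quad\rho d\ge M^{1/2+c}\quad\text{for some constant }c>0 .
\label{eq:regime}
\end{equation}

\begin{Assumption}[Planted sparse vector]\label{as:psv}
Let $w_j=0$. Let $\xi_j$ be $N(0,1/\rho)$ with probability $\rho$, and zero otherwise. Then \eqref{eq:test} is hard in the regime \eqref{eq:regime}.
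\end{Assumption}
This is Problem 1.6 of Mao and Wein (2021), in the regime where they prove that low-degree polynomials fail and expect all efficient algorithms to fail.

The labeled version uses a law $Q(\pi,\eta)$, defined for $\pi\in(0,1)$ and $0\le\eta\le c_0\sqrt\pi$. A draw equals $\eta$ with probability $1-\pi$, and $U/\sqrt\pi$ otherwise. The density of $U$ is the cubic polynomial on $[-\sqrt3,\sqrt3]$ determined by
\[
\E U=-(1-\pi)\eta/\sqrt\pi,\qquad \E U^2=1-(1-\pi)\eta^2,\qquad \E U^3=-(1-\pi)\eta^3\sqrt\pi .
\]
The map from cubics to their moments of orders $0$ to $3$ is a linear bijection, and these moments are within $c_0$ of the uniform moments. Hence the cubic is positive if $c_0$ is a small absolute constant, which we now fix. The first three moments of $Q(\pi,\eta)$ are $0$, $1$ and $0$.

\begin{Assumption}[Labeled planted sparse vector]\label{as:label}
Let $w_j\sim{\rm Bernoulli}(q)$ and $\rho=q^2\pi$. Let $\xi_j\sim Q(\pi,c_0\sqrt\pi)$ given $w_j=1$, and $\xi_j\sim Q(\rho,0)$ given $w_j=0$. Then \eqref{eq:test} is hard in the regime \eqref{eq:regime}.
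\end{Assumption}

The next proposition gives Assumption \ref{as:label} the same kind of support as Assumption \ref{as:psv}. Let ${\rm Adv}_D$ be the supremum of $\E_{H_1}f/(\E_{H_0}f^2)^{1/2}$ over polynomials $f$ of degree at most $D$ in $A$, with coefficients depending arbitrarily on $w$.
\begin{Proposition}\label{prop:lowdegree}
For the problem in Assumption \ref{as:label}, if $d\le M$ and $D\sqrt M\ll\rho d$, then ${\rm Adv}_D\to1$.
\end{Proposition}
Such a bound is evidence of hardness, not a proof. Low-degree predictions are known to fail in some other models (Jia and Vijayaraghavan, 2026).

\begin{Assumption}[Learning parity with noise]\label{as:lpn}
Let $x,z_1,z_2,\dots$ be independent and uniform on $\{0,1\}^r$. Under $H_0$, the labels $y_j$ are independent uniform signs. Under $H_1$, they are the signs $(-1)^{x\trans z_j}$, flipped independently with probability $1/4$. For every $c>0$, no test that uses the pairs $(z_j,y_j)$ and runs in time $2^{r^{1-c}}$ has vanishing error probabilities along a sequence $r\to\infty$.
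\end{Assumption}
For comparison, the algorithm of Blum et al.\ (2003) takes time $2^{O(r/\log r)}$.

\subsection{Theoretical Properties}
We begin with guarantees for arbitrary sources. As in \eqref{eq:gart}, we allow approximation error and estimated sources.
\begin{Theorem}\label{thm:upper}
Consider the model \eqref{eq:model}. Let $\BBhat$ be independent of the target data, with columns of Euclidean norm at most $R$. Suppose that $\beta^*=\BBhat\gamma+\delta+e$, where $\gamma\in\Delta_L$, $\|\delta\|_0\le s$, $\|\delta\|_1\le h$ and $\|e\|_2\le1$.

(a) If $L\log p\ll n$ and $h^2\log p\le n$, then with high probability
\[
\|\betahat_\emptyset-\beta^*\|_2^2\lesssim\|e\|_2^2+\frac{L+\log p}{n}+h\sqrt{\frac{\log p}{n}} .
\]

(b) If $sL\log(2+nR^2)\log p\ll n$ and $T$ comes from leverage screening, then with high probability
\[
\|\betahat_T-\beta^*\|_2^2\lesssim\|e\|_2^2+\frac{sL\log(2+nR^2)+s\log p}{n}.
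\]
\end{Theorem}
For polynomially bounded $R$, part (b) is minimax optimal up to logarithms when either $s$ or $L$ is at most polylogarithmic. Our main theorem describes what happens when both grow polynomially.

\begin{Theorem}\label{thm:threshold}
Consider the class $\mathcal P(L,s)$ with $p^\kappa\le s,L\le p^{1-\kappa}$.

(a) If $sL\le p^{3/2-\kappa}$ and $(L+s)\log p\ll n$, then $\betahat_T$ with covariance screening is efficient and attains $Cr^*$.

(b) If $sL\ge p^{3/2+\kappa}$, $p\ll n$ and Assumption \ref{as:psv} holds, then no efficient estimator attains $(1-\zeta)p/n$, for any fixed $\zeta>0$.
\end{Theorem}
Part (a) allows $n\ll p$. The constant in part (b) is sharp, because least squares on the target data alone attains $(1+\zeta)p/n$. As $s=L$ passes $p^{3/4}$, the best efficient error thus jumps from about $p^{3/4}/n$ to $p/n$.

In the hard instance, one source mixture equals the target on all but $s$ coordinates and is very large on those coordinates. These large entries hide the mixture from efficient algorithms. The same instance gives a bound for sparse vectors in high dimensions.
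\begin{Corollary}\label{cor:sparse}
Suppose that $\max(s,L)\le k^{1-\kappa}$, $sL\ge k^{3/2+\kappa}$, $k\ll n$ and $nR^2\ge k^3$. Under Assumption \ref{as:psv}, no efficient estimator attains $(1-\zeta)k/n$ over $\Theta(k,L,s,\infty,R)$, for any fixed $\zeta>0$.
\end{Corollary}
In this regime, the term $k\log p/n$ in \eqref{eq:gart} can be improved efficiently by at most its logarithm.

\begin{remark}[Selecting the mixable coordinates]\rm
Under the conditions of Theorem \ref{thm:threshold}(b), no efficient rule finds, with high probability, a set of at most $p/4$ coordinates outside which $\beta^*$ is a source mixture. Otherwise, use $n$ further observations to fit least squares over those coordinates and the span of $\BB$. The resulting estimator uses $2n$ observations and has error at most $\{1/2+o(1)\}p/(2n)$, a contradiction.
\end{remark}

We next bound the size of the mismatch. Theorem \ref{thm:upper}(a) uses only its $\ell_1$ norm, and this can be optimal among efficient methods.
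\begin{Theorem}\label{thm:l1}
Put $H=h\sqrt n$. Suppose that $H\ge n^\kappa$, $k\log p\ll n$, $nR^2\ge k^3$ and
\[
\max(s,L)\le H^{1-\kappa},\qquad H^{1+\kappa}\le\min\{k,(sL)^{2/3}\}.
\]
Then $\betahat_\emptyset$ attains $Ch\sqrt{\log p/n}$ over $\Theta(k,L,s,h,R)$. Under Assumption \ref{as:label}, no efficient estimator attains $ch\sqrt{\log p/n}$.
\end{Theorem}
The minimax rate here is smaller by a factor of at least $H^{\kappa-o(1)}$. For example, the theorem covers $s=L=H^{4/5}$ for small $\kappa$.

The last result shows that arbitrary sources can be hard well below the boundary $sL=p^{3/2}$.
\begin{Theorem}\label{thm:lpn}
Suppose that $n\ge k^{1+\kappa}$ and Assumption \ref{as:lpn} holds. There are $L=k^{o(1)}$ and $s\ll k$ such that no efficient estimator attains $k/(32n\log^2k)$ over $\Theta(k,L,s,\infty,1)$. For large $n$, this rate exceeds $r^*$ by a factor of at least $\exp\{(\log k)^{1-\kappa}\}$.
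\end{Theorem}

\subsection{Comparison to existing results}
The closest transfer learning model is that of Lin et al.\ (2024), in which the target is a linear combination of sources plus a sparse vector. They assume that $\BB\trans\Sigma\delta=0$ and that $\BB\trans\BB$ is well conditioned. The $\ell_0$ branch of their upper bound contains $s(L+\log p)/n$, and their conditions for optimality include $L=O(\log p)$. Orthogonality is a real restriction, since projecting $\delta$ away from the sources destroys its sparsity. Theorem \ref{thm:upper}(b) needs neither of their two assumptions, and our hard instances lie outside their class.

For sparse regression, Zhang et al.\ (2014) proved a computational gap for estimators with sparse output. Kelner et al.\ (2024) and Buhai et al.\ (2024) gave evidence of gaps for unrestricted estimators. These gaps come from correlated covariates. Here the covariates are isotropic, and the sample size may far exceed the dimension.

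If coordinates are viewed as observations, partial mixing resembles robust regression with $L$ features and an outlier fraction $s/p$. Our boundary then reads $p=(s/p)^2L^2$. This scale is known for planted sparse vectors (Mao and Wein, 2021) and for robust covariance estimation (Diakonikolas et al., 2024). It also appears in the low-degree lower bound of Adil et al.\ (2026) for estimating robust regression coefficients. Theorem \ref{thm:threshold} builds on the first two works. It concerns arbitrary estimators of $\beta^*$, which need not produce a weight vector. It determines the leading constant on one side of the boundary and the minimax rate on the other.

Several devices in the proofs come from earlier work. Removing high-leverage rows follows Dunagan and Vempala (2004) and is related to the peeling method of Kelner et al.\ (2023). Regressing one column of a planted instance on the others was used by Bresler et al.\ (2018), Kelner et al.\ (2024) and Buhai et al.\ (2024). Polynomial moment correction and moment matching given a label follow Diakonikolas et al.\ (2017, 2019). Gaussian cloning and the conversion of binary to Gaussian noise follow Brennan et al.\ (2018). Interpolation of parity on the middle layers of the cube appears in Daniely (2016) and Alman and Williams (2017).

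\section{Discussion}
Partial mixing is statistically inexpensive, and it can be exploited efficiently when either the sources or the mismatched coordinates are few. When both are numerous, our results give a computational reason why methods such as GART return to the target-only rate. Prior knowledge of the non-mixing coordinates is then especially valuable. It changes the minimax rate by at most a logarithm, but it makes that rate attainable by least squares.

For arbitrary sources, we have not determined the efficient rate in every regime. Suppose that $h=\infty$, that $k$ and $nR^2$ are sufficiently large powers of $sL$, and that $\sqrt L\le s\le L^2$. Up to small powers, Corollary \ref{cor:sparse} and Theorem \ref{thm:upper} place this rate between $(sL)^{2/3}/n$ and $sL/n$. Closing this interval remains open, as does deriving Assumption \ref{as:label} from Assumption \ref{as:psv}.

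\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Adil, D., B{\l}asiok, J., Chen, H. and Sridharan, D. N. (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.

Alman, J. and Williams, R. (2017). Probabilistic rank and matrix rigidity. \emph{STOC}.

Bastani, H. (2021). Predicting with proxies: transfer learning in high dimension. \emph{Management Science} 67.

Blum, A., Kalai, A. and Wasserman, H. (2003). Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM} 50.

Brennan, M., Bresler, G. and Huleihel, W. (2018). Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}.

Bresler, G., Park, S. M. and Persu, M. (2018). Sparse PCA from sparse linear regression. \emph{NeurIPS}.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

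Daniely, A. (2016). Complexity theoretic limitations on learning halfspaces. \emph{STOC}.

Diakonikolas, I., Hopkins, S. B., Pensia, A. and Tiegel, S. (2024). SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. arXiv:2412.21203.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}.

Diakonikolas, I., Kong, W. and Stewart, A. (2019). Efficient algorithms and lower bounds for robust linear regression. \emph{SODA}.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces. \emph{J. Comput. Syst. Sci.} 68.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2025). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. \emph{JASA}. arXiv:2306.06291.

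Jia, H. and Vijayaraghavan, A. (2026). Low-degree method fails to predict robust subspace recovery. arXiv:2603.02594.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2023). Feature adaptation for sparse linear regression. \emph{NeurIPS}.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. \emph{JRSS B} 84.

Lin, Z., Zhao, J., Wang, F. and Wang, H. (2024). Profiled transfer learning for high dimensional linear model. arXiv:2406.00701.

Mao, C. and Wein, A. S. (2021). Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, revised version.

Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{JMLR} 11.

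Xiong, X., Guo, Z. and Cai, T. (2023). Guided adversarial robust transfer learning with source mixing. arXiv:2309.06534, revised version.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. \emph{COLT}.
\par}

\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\section{Proofs}
Sections \ref{sec:pf1} to \ref{sec:pf4} prove the four theorems and the corollary. The lemmas used there, and the two propositions, are proved in Section \ref{sec:pflemmas}.

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf1}
Call $T$ \emph{admissible} if
\begin{equation}
\|z_S\|_1\le8\sqrt s\,\|(\BBhat g)_{T^c}+z\|_2+\sqrt{s/n}+\|z\|_1/16
\label{eq:admissible}
\end{equation}
for all $g\in\R^L$ with $\|g\|_2^2\le2$, all $z$ supported on $T^c$, and all $S$ with $|S|\le s$.

\begin{Lemma}\label{lem:oracle}
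Fix $\BBhat$, $T$ and a decomposition $\beta^*=\BBhat\gamma+\delta+e$ with $\gamma\in\Delta_L$. Suppose that $(L+|T|)\log p\ll n$. With high probability, $\|\betahat_T-\beta^*\|_2^2\lesssim\Xi+\Xi^2$, where
\[
\Xi=\|e\|_2^2+\frac{L+|T|+\log p}{n}+\lambda\|\delta\|_1 .
\]
If $T$ is admissible, $\|\delta\|_0\le s$ and $s\log p\ll n$, then $\lambda\|\delta\|_1$ can be replaced by $s\lambda^2$.
\end{Lemma}

Condition on $\BBhat$. Part (a) is Lemma \ref{lem:oracle} with $T=\emptyset$. For part (b), it suffices to bound $|T|$ and to verify \eqref{eq:admissible}.

Adding $j$ to $T$ multiplies $\det(n\Gamma_T)$ by $1-\widehat b_j\trans\Gamma_T^{-1}\widehat b_j\le e^{-1/(16s)}$. By Hadamard's inequality, this determinant is initially at most $(1+nR^2)^L$. It is always at least one. Hence $|T|\le16sL\log(1+nR^2)$.

Now put $v=(\BBhat g)_{T^c}$, $y=v+z$ and $N=(\|v\|_2^2+2/n)^{1/2}$. Since $g\trans\Gamma_Tg\le N^2$, the stopping rule and the Cauchy--Schwarz inequality give $\|v\|_\infty\le N/(4\sqrt s)$. Therefore
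\[
N^2=v\trans y-v\trans z+\frac2n\le N\Big(\|y\|_2+\frac{\|z\|_1}{4\sqrt s}+\sqrt{\frac2n}\Big).
\]
It follows that
\[
\|z_S\|_1\le\sqrt s\|y\|_2+\frac{\sqrt s}{4}N\le\frac54\sqrt s\|y\|_2+\frac{\|z\|_1}{16}+\sqrt{\frac sn},
\]
which implies \eqref{eq:admissible}. \qed

\subsection{Proof of Theorem \ref{thm:threshold} and Corollary \ref{cor:sparse}}\label{sec:pf2}
\subsubsection{Upper bound}
We use Theorem 1.7 of Diakonikolas et al.\ (2024), which states the following. Fix $\iota>0$. Draw $p$ independent samples from $N(0,\Omega')$ in $\R^L$, and let an adversary replace a fraction $\varrho$ of them, where $\varrho$ is below a small absolute constant. Suppose that $p$ exceeds $\varrho^2L^{2+2\iota}+L^{1+\iota}$ by a sufficiently large polylogarithmic factor. Then an algorithm with running time $p^{O(1/\iota)}$ returns, with high probability, a matrix $\widehat\Omega$ such that $0.9\Omega'\preceq\widehat\Omega\preceq1.1\Omega'$.

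The matrix $\BBhat^\circ=\BB^\circ+(np)^{-1/2}\mathbf G$ has independent $N(0,\Omega')$ rows, with $\Omega'=\Omega+I/(np)\succ0$. It differs from $\BBhat$ in at most $s$ rows. With $\varrho=s/p$ and $\iota=\kappa/2$, we have $\varrho^2L^{2+2\iota}+L^{1+\iota}\le2p^{1-\kappa/2}$. So the cited theorem applies.

Write $|g|=(g\trans\Omega'g)^{1/2}$. Since $L\ll p$, with high probability
\begin{equation}
\|\BBhat^\circ g\|_2^2\le1.5p|g|^2\quad\text{and}\quad\|\BBhat^\circ g\|_1\ge p|g|/2\quad\text{for all }g .
\label{eq:gaussian}
\end{equation}
The first inequality is the usual bound on the norm of a Gaussian matrix. The second follows from Markov's inequality, because symmetrization and contraction give
\[
\E\sup_{|g|=1}\Big|\|\BBhat^\circ g\|_1-p\sqrt{2/\pi}\Big|\le4\sqrt{pL}.
\]

On these events, the indicator of the unchanged rows is feasible for \eqref{eq:sdp}. Any feasible $\nu$ gives $|T|\le2s$. For $v=(\BBhat g)_{T^c}$, it also gives $\|v\|_2^2\le4.4p|g|^2$.

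At most $3s$ rows are changed or screened. By \eqref{eq:gaussian}, they contribute at most $\sqrt{4.5sp}\,|g|=o(p)|g|$ to $\|\BBhat^\circ g\|_1$. Thus $\|v\|_1\ge p|g|/3$, and so $\|v\|_2\le7\|v\|_1/\sqrt p$. With $y=v+z$, every set $S$ of size at most $s$ satisfies
\[
\|z_S\|_1\le\sqrt s\|y\|_2+\sqrt s\|v\|_2\le\sqrt s\|y\|_2+7\sqrt{s/p}\,\big(\sqrt p\|y\|_2+\|z\|_1\big).
\]
Since $s\ll p$, the set $T$ is admissible.

Finally, $\beta^*=\BBhat\gamma+\delta+e$ with $e=-(np)^{-1/2}\mathbf G\gamma$. As $\mathbf G$ is independent of $\gamma$, we have $\|e\|_2^2\le2/n$ with high probability. Lemma \ref{lem:oracle} gives an error of order $(L+s\log p)/n\asymp r^*$. \qed

\subsubsection{Lower bound}
The following lemma converts an estimator into a test. It is used for all three computational lower bounds.

\begin{Lemma}\label{lem:reduction}
Let $M\le p$, $M\ll n$, $\log M\asymp\log n$ and $t\ge M^{2/3}$. Fix $\sigma^2\in[1/2,1)$ and $\zeta\in(0,1)$. Let $\PP_0$ and $\PP_1$ be laws of $(\BB,\theta)\in\R^{M\times L}\times\R^M$, and let $Z\sim N(0,I_M)$ be independent of this pair. Suppose that
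\begin{equation}
\sup_f\ \PP_0\big(\|f(\BB,\theta+\sigma Z)-\theta\|_2^2\le t\big)\to0,
\label{eq:null}
\end{equation}
where $f$ ranges over all measurable maps. Suppose also that an efficient estimator has squared error at most $(1-\zeta)t/n$ with high probability when $(\BB,\theta)\sim\PP_1$ and $\beta^*=\theta/\sqrt n$, both padded with zeros to dimension $p$. Then an efficient test based on $(\BB,\theta+Z/2)$ distinguishes $\PP_0$ from $\PP_1$ with vanishing error probabilities.
\end{Lemma}

Our sources always have the form $\pm\omega A_l$, where the $A_l$ are columns of a matrix. We add a zero source if $L$ is odd. The mixtures of these sources are exactly the vectors $\sum_lc_lA_l$ with $\sum_l|c_l|\le\omega$.

For Corollary \ref{cor:sparse}, take $M=k$. For Theorem \ref{thm:threshold}(b), take $M=p$ and define $R$ by $nR^2=M^3$. Consider the problem of Assumption \ref{as:psv} with
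\[
d=\lfloor L/2\rfloor+1,\qquad\rho=s/(2M).
\]
Then $\rho d\ge M^{1/2+\kappa}/4$, so \eqref{eq:regime} holds. Given $A$, take the sources $\pm\omega A_l$ for $l<d$, where $\omega=R/(2\sqrt M)$. Set $\theta=aA_d$ for a large constant $a$. The pair $(\BB,\theta+Z/2)$ can be generated efficiently from $A$.

Under $H_1$, the identity $Au=\xi$ gives
\[
\frac{\theta}{\sqrt n}=-\sum_{l<d}\frac{au_l}{u_d\sqrt n}A_l+\frac{a}{u_d\sqrt n}\,\xi .
\]
With high probability, $\|\xi\|_0\le s$ and $|u_d|\ge1/(\sqrt d\log M)$. The coefficients of the $A_l$ then have $\ell_1$ norm at most $ad\log M/\sqrt n$. This is at most $\omega$, because $d\le M^{1-\kappa}$ and $nR^2\ge M^3$. So \eqref{eq:partial} holds.

Conditionally on any such $(u,\xi)$, the law of $(\BB,\theta/\sqrt n)$ belongs to $\mathcal P(L,s)$ when $M=p$. Indeed, we may build $\BB^\circ$ from the independent Gaussian rows $(I-uu\trans)g_j$ and take $S={\rm supp}(\xi)$. Moreover, with high probability
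\begin{equation}
\max_l\|A_l\|_2\le\{1+o(1)\}\sqrt M+\|u\|_\infty\|\xi\|_2\le2\sqrt M,
\label{eq:columns}
\end{equation}
since $\E\|\xi\|_2^2=M$ and $\|u\|_\infty\to0$ in probability. Thus, when $M=k$, the pair lies in $\Theta(k,L,s,\infty,R)$ with high probability.

Under $H_0$, the vector $\theta\sim N(0,a^2I)$ is independent of $\BB$. Its posterior given $(\BB,\theta+\sigma Z)$ is Gaussian with covariance $v_0I$, where $v_0=a^2\sigma^2/(a^2+\sigma^2)$. By Anderson's inequality, the probability in \eqref{eq:null} is at most $\PP(v_0\chi^2_M\le t)$. This tends to zero for $t=(1-\zeta)v_0M$.

By Lemma \ref{lem:reduction}, an efficient estimator attaining $(1-\zeta)^2v_0M/n$ would contradict Assumption \ref{as:psv}. Both claims follow, since $\zeta$ is arbitrary and $v_0$ can be made arbitrarily close to one. \qed

\subsection{Proof of Theorem \ref{thm:l1}}\label{sec:pf3}
The upper bound is Theorem \ref{thm:upper}(a) with $\BBhat=\BB$, since $L+\log p\ll H\le k$.

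For the lower bound, let $c_1$ be a small constant and set
\[
q=H^{-\kappa/2},\quad a^2=\frac{\log(1/q)}{32},\quad M=\Big\lfloor\frac{c_1H}{aq}\Big\rfloor,\quad m=Mq,\quad\pi=\frac{s}{4m},\quad d=\Big\lfloor\frac L2\Big\rfloor .
\]
For large $n$ we have $m\le H$ and $d\le M\le H^{1+\kappa/2}\le k$. Also $\pi\to0$. The hypotheses imply $s\ge H^{1/2}$, so $qs\to\infty$. With $\rho=q^2\pi$,
\[
\frac{(\rho d)^2}{M}\asymp\frac{q^5s^2L^2}{m^3}\ge H^{\kappa/2}.
\]
Hence \eqref{eq:regime} holds. Given $(A,w)$ as in Assumption \ref{as:label}, take the sources $\pm\omega A_l$ for $l\le d$, where $\omega=R/(2\sqrt M)$. Set $\theta=aw$.

\emph{Under $H_1$.} Put $\eta=c_0\sqrt\pi$. Then
\[
\frac{\theta}{\sqrt n}=\frac{a}{\eta\sqrt n}Au+\delta,\qquad\delta_j=\frac{a}{\sqrt n}\Big(w_j-\frac{\xi_j}{\eta}\Big).
\]
The first term is a source mixture, because $a\|u\|_1/\eta\lesssim a\sqrt{dm/s}\ll M$ and $\omega\sqrt n\ge M/2$. The bound \eqref{eq:columns} holds here too, so the sources have norm at most $R$ with high probability.

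The entry $\delta_j$ vanishes unless $\xi_j$ comes from the continuous component of its law. The expected number of such indices is $s/4$ among those with $w_j=1$, and at most $qs/4$ among those with $w_j=0$. Both counts are binomial, so with high probability they are at most $s/2$ and $qs/2$. On these two sets, $\sqrt n|\delta_j|$ is at most $Ca/\pi$ and $Ca/(q\pi)$, respectively. Therefore
\[
\|\delta\|_0\le s,\qquad\sqrt n\|\delta\|_1\le Cas/\pi=4Cam\le H
\]
if $c_1$ is small enough. The pair $(\BB,\theta/\sqrt n)$ thus lies in $\Theta(k,L,s,h,R)$ with high probability.

\emph{Under $H_0$.} Now $w$ is independent of $\BB$. We verify \eqref{eq:null} with $\sigma^2=1/2$ and $t=a^2m/16$. Put $V=\theta+\sigma Z$ and
\[
\mathcal E=\big\{m/2\le\|w\|_0\le2m,\ \ \|f(\BB,V)-aw\|_2^2\le t\big\}.
\]
The first condition holds with high probability. On $\mathcal E$, the set $\widehat S=\{j:f_j(\BB,V)>a/2\}$ differs from ${\rm supp}(w)$ in at most $m/4$ places. So $|\widehat S|\le3m$, and $\widehat S$ contains at least $m/4$ indices with $w_j=1$.

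Let $\PP'$ be the law under which $V=\sigma Z$ instead. Under $\PP'$, the set $\widehat S$ is independent of $w$. A union bound over its subsets gives $\PP'(\mathcal E)\le2^{3m}q^{m/4}$. Given $w$ with $\|w\|_0\le2m$, the ratio $d\PP_0/d\PP'$ has second moment $\exp(2a^2\|w\|_0)\le q^{-m/8}$ under $\PP'$. By the Cauchy--Schwarz inequality,
\[
\PP_0(\mathcal E)\le(8q^{1/8})^{m/2}\to0 .
\]

Finally, $t\asymp H\sqrt{\log p}$. Hence $t\ge M^{2/3}$ and $t/n\asymp h\sqrt{\log p/n}$. Lemma \ref{lem:reduction} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:lpn}}\label{sec:pf4}
Put $M=k$, $\iota=\kappa/4$ and $\mu=1/\log k$, and let
\[
r=\lceil(\log k)^{1+\iota}\rceil,\qquad\ell=\lceil(\log k)^{1-\iota}\rceil,\qquad s=\big\lceil k\exp\{-(\log k)^{1-3\iota}\}\big\rceil .
\]
Take $k$ pairs $(z_j,y_j)$ from the problem of Assumption \ref{as:lpn}. Let the columns of $A$ list the values at $z_1,\dots,z_k$ of all multilinear monomials of degree at most $2\ell$. The sources $\pm A_l/\sqrt k$ have norm at most one, and their number is $L\le2(r+1)^{2\ell}=k^{o(1)}$.

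Set $\theta=\mu\chi/2$. Under $H_1$, let $\chi_j=(-1)^{x\trans z_j}$. Under $H_0$, let $\chi$ be a uniform sign vector independent of $A$.

\emph{Partial mixing under $H_1$.} Let $J$ be the set of integers in $[0,r]$ within distance $\ell$ of $\|x\|_0/2$. The polynomial
\[
P(z)=\sum_{i\in J}(-1)^i\prod_{i'\in J\setminus\{i\}}\frac{x\trans z-i'}{i-i'}
\]
has degree at most $2\ell$, and equals $(-1)^{x\trans z}$ whenever $x\trans z\in J$. The coefficients of each linear factor have $\ell_1$ norm at most $2r$. So the coefficients of the multilinear form of $P$ have $\ell_1$ norm at most $(2\ell+1)(2r)^{2\ell}=k^{o(1)}$. Since $n\ge k^{1+\kappa}$, the vector with entries $\mu P(z_j)/(2\sqrt n)$ is a source mixture.

By Hoeffding's inequality, the expected number of $j$ with $x\trans z_j\notin J$ is at most $2k\exp(-2\ell^2/r)\ll s$. Hence $(\BB,\theta/\sqrt n)\in\Theta(k,L,s,\infty,1)$ with high probability.

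\emph{Generating the Gaussian observation.} Let $\varphi$ be the density of the equal mixture of $N(\mu,1)$ and $N(-\mu,1)$. Let $\Lambda(v)$ be $2\tanh(\mu v)$ clipped to $[-1,1]$. For each $j$, draw $G_j\sim\varphi$. Output $G_j$ with probability $\{1+y_j\Lambda(G_j)\}/2$, and $-G_j$ otherwise. Given $y_j$, the output has density $\varphi(v)\{1+y_j\Lambda(v)\}$.

Under $H_0$, this density averages to $\varphi$, which is the density of $\mu\chi_j+Z_j$. Under $H_1$, given $(x,z_j)$, it averages to $\varphi(v)\{1+\chi_j\Lambda(v)/2\}$. For $|v|\le(\log k)/2$, this equals $\varphi(v)\{1+\chi_j\tanh(\mu v)\}$, the $N(\mu\chi_j,1)$ density. The remaining values of $v$ have probability $o(1/k)$. Halving the outputs therefore generates $(\BB,\theta+Z/2)$ up to total variation $o(1)$, under both hypotheses.

\emph{Condition \eqref{eq:null}.} Take $\sigma^2=1/2$ and $t=\mu^2k/16$. A squared error of at most $t$ requires that at least $3k/4$ signs of $\chi$ be correct. If the observation were $\sigma Z$, this would have probability at most $e^{-k/8}$. The likelihood ratio of $\theta+\sigma Z$ to $\sigma Z$ has second moment $e^{\mu^2k/2}=e^{o(k)}$. The Cauchy--Schwarz inequality gives \eqref{eq:null}.

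By Lemma \ref{lem:reduction} with $\zeta=1/2$, an efficient estimator attaining $k/(32n\log^2k)$ yields a test with vanishing errors. Its running time is $k^{O(1)}=2^{O(r^{1/(1+\iota)})}$, which contradicts Assumption \ref{as:lpn}. Since $r^*\lesssim s\log k/n$, the ratio of the two rates is at least
\[
c\exp\{(\log k)^{1-3\iota}\}/\log^3k\ \ge\ \exp\{(\log k)^{1-\kappa}\}
\]
for large $n$. \qed

\subsection{Proof of Lemmas and Propositions}\label{sec:pflemmas}
\subsubsection{Proof of Lemma \ref{lem:oracle}}
Put $\psi=\betahat_T-\BBhat\gamma-\delta$ and $z=(\widehat\delta-\delta)_{T^c}$. Define the scalars
\[
x=\|\XX\psi\|_2/\sqrt n,\qquad y=\lambda\|z\|_1,\qquad r_0=\sqrt{(L+|T|+\log p)/n}.
\]
Let the columns of $F$ be an orthonormal basis for the span of the columns of $\BBhat$ and the coordinate vectors indexed by $T$. Put $F_\perp=I-FF\trans$. As $\psi-z$ lies in this span, $\psi=F(F\trans\psi)+F_\perp z$. We first show that the following events have high probability:
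\[
G_1=\{\|\psi\|_2\le C(x+y)\},\qquad G_2=\{|\epsilon\trans\XX\psi|/n\le Cr_0\|\psi\|_2+y/2\},
\]
\[
G_3=\{\|\XX e\|_2\le C\sqrt n\|e\|_2\}.
\]

For $G_1$ we use Theorem 1 of Raskutti et al.\ (2010). If $\XX'$ has $n$ independent $N(0,\Sigma')$ rows in $\R^{p'}$, then with probability at least $1-Ce^{-cn}$,
\[
\frac{\|\XX'v\|_2}{\sqrt n}\ge\frac14\|\Sigma'^{1/2}v\|_2-9\sqrt{\frac{\max_j\Sigma'_{jj}\log p'}{n}}\,\|v\|_1\quad\text{for all }v .
\]
Apply this to $\XX'=\XX[F,F_\perp]$ and $v=(F\trans\psi,z)$. Here $p'\le2p$, the diagonal of $\Sigma'$ is bounded, and $\|v\|_1\le\sqrt{L+|T|}\|\psi\|_2+\|z\|_1$. Since $(L+|T|)\log p\ll n$, the event $G_1$ follows.

Given $\epsilon$, the vector $\XX\trans\epsilon/n$ is $N(0,\|\epsilon\|_2^2\Sigma/n^2)$. Gaussian tail bounds give $\|F\trans\XX\trans\epsilon\|_2/n\le Cr_0$ and $\|F_\perp\XX\trans\epsilon\|_\infty/n\le\lambda/2$ with high probability. These imply $G_2$. The event $G_3$ is a chi-square bound.

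Let $S={\rm supp}(\delta)$. The triangle inequality gives
\[
\|\delta_{T^c}\|_1-\|\widehat\delta_{T^c}\|_1\le2\min(\|\delta\|_1,\|z_S\|_1)-\|z\|_1 .
\]
Comparing the objective \eqref{eq:estimator} at $(\widehat\gamma,\widehat\delta)$ and at $(\gamma,\delta)$, we obtain on $G_2\cap G_3$ that
\begin{equation}
x^2+y\le C\|e\|_2x+Cr_0\|\psi\|_2+4\lambda\min(\|\delta\|_1,\|z_S\|_1).
\label{eq:basic}
\end{equation}
Substitute the bound from $G_1$. Since $r_0\to0$, the term $Cr_0y$ can be moved to the left, which gives $x^2+y\lesssim\Xi$. Using $G_1$ again gives $\|\psi\|_2^2\lesssim\Xi+\Xi^2$. The first claim follows because $\betahat_T-\beta^*=\psi-e$.

If $T$ is admissible, apply \eqref{eq:admissible} with $g=\widehat\gamma-\gamma$. Then $(\BBhat g)_{T^c}+z=\psi_{T^c}$, so
\[
4\lambda\|z_S\|_1\le32\lambda\sqrt s\|\psi\|_2+Cs\lambda^2+y/4 .
\]
Insert this in \eqref{eq:basic}. Since $r_0+\lambda\sqrt s\to0$, the same argument gives $x^2+y\lesssim\|e\|_2^2+r_0^2+s\lambda^2$, and the second claim follows. \qed

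\subsubsection{Proof of Lemma \ref{lem:reduction}}
Let $W=\theta+Z/2$, and draw $Z'\sim N(0,I_M)$. Given $(\BB,\theta)$, the vectors $W+Z'/2$ and $W-Z'/2$ are independent $N(\theta,I/2)$. Adding further noise gives independent vectors $V_0,V_1\sim N(\theta,\sigma^2I)$.

Draw a standard Gaussian $n\times p$ matrix $\XX$, and let $\XX_1$ be its first $M$ columns. Since $M\ll n$ and $\sigma<1$, with high probability $\sigma^2\XX_1\XX_1\trans\preceq nI$. If this fails, decide for $\PP_0$. Otherwise set
\[
\YY=\XX_1V_1/\sqrt n+\epsilon',\qquad\epsilon'\sim N(0,\ I-\sigma^2\XX_1\XX_1\trans/n).
\]
Given $(\BB,\theta,\XX)$, we have $\YY\sim N(\XX_1\theta/\sqrt n,I)$, as in \eqref{eq:model}.

Run the estimator on $(\BB,\XX,\YY)$, and let $\widehat\theta$ be the first $M$ coordinates of $\sqrt n\,\betahat$. The noise in $V_0$ is independent of $(\widehat\theta,\theta)$. Hence
\[
\|\widehat\theta-V_0\|_2^2-\sigma^2M=\|\widehat\theta-\theta\|_2^2+O_P(1)\|\widehat\theta-\theta\|_2+O_P(\sqrt M).
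\]
Decide for $\PP_1$ when the left side is at most $(1-\zeta/2)t$.

Under $\PP_1$, we have $\|\widehat\theta-\theta\|_2^2\le(1-\zeta)t$ with high probability. Under $\PP_0$, the vector $\widehat\theta$ is a function of $(\BB,V_1)$ and independent randomness. So \eqref{eq:null} gives $\|\widehat\theta-\theta\|_2^2>t$ with high probability. As $t\gg\sqrt M$, both error probabilities vanish. \qed

\subsubsection{Proof of Proposition \ref{prop:minimax}}
The error $\psi$ of least squares lies in one of $\binom p{2s}$ subspaces $E$, each of dimension at most $L+2s$. Let $P_E$ be the orthogonal projection onto $\XX E$. Gaussian singular value bounds, chi-square bounds and a union bound show that, with high probability,
\[
\|\XX v\|_2^2\ge cn\|v\|_2^2\ \text{ for all }v\in E,\qquad\|P_E\epsilon\|_2^2\le Cnr^*,
\]
simultaneously for all these $E$. Optimality of least squares gives $\|\XX\psi\|_2\le2\|P_E\epsilon\|_2$ for a subspace $E$ containing $\psi$. This proves the upper bound.

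For the lower bound, fix $\BB$. The Kullback--Leibler divergence between the target samples under $\beta$ and $\beta'$ is $n\|\beta-\beta'\|_2^2/2$.

If the smallest singular value of $\BB$ is at least $\sqrt{L^3/n}$, the source hull contains a ball of dimension $L-1$ and radius $\sqrt{L/n}$. In $\Theta$, this holds when the sources are $R$ times distinct coordinate vectors. In $\mathcal P$, it holds with high probability when $\Omega$ is a sufficiently large multiple of $I$. A packing of a concentric ball of radius $c\sqrt{L/n}$ and Fano's inequality give the lower bound $cL/n$.

Next take $\BB=0$. Both classes then contain all $s$-sparse targets whose nonzero entries equal $c\sqrt{\log(ep/s)/n}$. The sparse Varshamov--Gilbert bound gives $\exp\{cs\log(ep/s)\}$ such vectors at pairwise Hamming distance at least $s/2$. Fano's inequality gives the lower bound $cs\log(ep/s)/n$. The larger of the two bounds is of order $r^*$. \qed

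\subsubsection{Proof of Proposition \ref{prop:lowdegree}}
We follow the Hermite calculation of Mao and Wein (2021), conditionally on $w$. Let $\mathsf h_r$ be the orthonormal Hermite polynomials, and put $m_r(w_j)=\E\{\mathsf h_r(\xi_j)\mid w_j\}$. For a multi-index $\alpha\in\mathbb N^d$ of order $r$, the Hermite generating function gives
\[
\E_{H_1}\{\mathsf h_\alpha(a_j)\mid u,w\}=\sqrt{r!/\alpha!}\;u^\alpha\,m_r(w_j).
\]
Let $u'$ be an independent copy of $u$. Parseval's identity and the multinomial theorem yield
\[
{\rm Adv}_D^2=\sum_{r_1+\dots+r_M\le D}\E(u\trans u')^{r_1+\dots+r_M}\prod_{j=1}^M\E\,m_{r_j}(w_j)^2 .
\]

We have $m_0=1$, and moment matching gives $m_1=m_2=m_3=0$. Put $K=3/\rho$, so that $\xi_j^2\le K$ and $\E(|\xi_j|^r\mid w_j)\le K^{r/2-1}$ for $r\ge2$. For $G\sim N(0,1)$ we have $\sqrt{r!}\,\mathsf h_r(x)=\E(x+iG)^r$ and $\E|G|^r\le r^{r/2}$. Therefore, for $r\ge4$,
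\[
m_r(w_j)^2\le\frac{\{2^{r-1}(K^{r/2-1}+r^{r/2})\}^2}{r!}\le(4e)^rK^{r-2}.
\]
Also $0\le\E(u\trans u')^r\le(D/d)^{r/2}$ for $r\le D$.

Let $x=4eK\sqrt{D/d}$. Since $d\le M$, we have $x^2\lesssim MD^2/(\rho d)^2\to0$. It follows that
\[
1\le{\rm Adv}_D^2\le\Big(1+K^{-2}\sum_{r\ge4}x^r\Big)^M\le\exp\Big\{\frac{CMD^2}{(\rho d)^2}\Big\}\to1 .
\]
\qed

\end{document}
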